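\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\regret}{\mathrm{BayesRegret}}
\newcommand{\TS}{\pi^{\mathrm{TS}}}
\newcommand{\IDS}{\pi^{\mathrm{IDS}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{Trace}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}

\title{Lower Bounds for Information-Directed Sampling\\ with Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Van Roy \cite{DV} used rate-distortion to bound the regret of Thompson sampling independently of the number of actions, and expected their analysis to extend to other algorithms. We show that their bounds fail for information-directed sampling (IDS), the algorithm that minimizes the information ratio. For the linear bandit, the older entropy bound is tight for IDS. For the $d$-dimensional logistic bandit with any fixed slope, IDS can repeat one suboptimal action for $d^{\Omega(\log d)}$ periods, on a problem where Thompson sampling has regret $O(d\sqrt{T\log T})$. For slopes below $\pi$ we prove a matching upper bound: the smallest $W$ for which IDS always has regret at most $W\sqrt{T}\log T$ is $d^{\Theta(\log d)}$.
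\end{abstract}

\section{Introduction}

Russo and Van Roy \cite{RV} bounded the Bayesian regret of Thompson sampling \cite{Th} by $\sqrt{\overline{\Gamma}H(A^*)T}$. Here $H(A^*)$ is the entropy of the optimal action, and $\overline{\Gamma}$ bounds the \emph{information ratio}, the squared regret paid per unit of information about that action. This bound motivated \emph{information-directed sampling} (IDS) \cite{IDS}, which minimizes the ratio in every period and so inherits every guarantee of this form.

Dong and Van Roy \cite{DV} replaced the entropy by the information in a compressed statistic of the model. They obtained an $O(d\sqrt{T\log T})$ bound for the linear bandit, whatever the number of actions. They obtained the same rate for the logistic bandit, subject to a conjecture that the compressed information ratio is at most $d/2$. Their paper ends with the expectation that the analysis applies to many other algorithms. IDS is the natural first test, and their conjecture alone would give it the bound $\sqrt{dH(A^*)T/2}$ on the logistic bandit.

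In this paper we show that neither result extends to IDS, and we determine what holds instead. For the linear bandit, a short example shows that IDS can incur regret of order $\min\{T,\sqrt{dH(A^*)T}\}$, however large the entropy. This example uses the freedom that \cite{DV} allows in the reward distribution.

Our main result concerns the logistic bandit, where rewards are binary and there is no such freedom. For every fixed slope $\beta>0$, we construct problems in the unit ball on which IDS loses $\Omega(d^{-1/20})$ per period for $d^{\Omega(\log d)}$ periods. Hence it obeys no bound of the form $\mathrm{poly}(d)\,T^{1-c}$ with $c>0$. If $\beta$ is a small power of $d$, it loses a constant per period for $\exp(d^{\Omega(1)})$ periods. These problems are easy by the usual standards. The optimal reward is known, all log-odds lie in $[-1,1]$, and Thompson sampling has regret $\tilde O(d\sqrt T)$. For $\beta<\pi$ we show that the quasi-polynomial dependence on $d$ is the true order.

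The closest earlier lower bound is that of Dong, Ma and Van Roy \cite{DMV}. They let the slope grow with $d$ and obtain problems that are hard for \emph{every} policy. This rules out the conjecture for very steep links, but it neither treats a fixed slope nor separates IDS from Thompson sampling. The main information ratio bounds in \cite{DMV,GL,Neu} measure information about the whole parameter, either directly or by giving each parameter its own copy of the optimal action. Our example shows that this change of target can matter by a superpolynomial factor. The extension of \cite{DV} to infinite action sets in \cite{GI} again concerns Thompson sampling.

\section{Problem Formulation}

The action set $\A$ and the parameter set $\Theta$ are finite subsets of the closed Euclidean unit ball in $\R^d$. A parameter $\theta^*\in\Theta$ is drawn from a known prior. In period $t$ the agent picks $A_t\in\A$ and observes a reward $R_{A_t}$, drawn afresh from a known distribution that depends on $(A_t,\theta^*)$ and has mean $\mu(A_t,\theta^*)$. We assume that each $\theta$ has a unique optimal action $\alpha(\theta)$, and write $A^*=\alpha(\theta^*)$ and $R^*=\mu(A^*,\theta^*)$. The \emph{Bayesian regret} of a policy is
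\[
\regret(T;\,\cdot\,)=\E\sum_{t=1}^T\big(R^*-\mu(A_t,\theta^*)\big).
\]
Let $\hist_t$ be the history of actions and rewards through period $t$. A subscript $t-1$ indicates evaluation under the posterior given $\hist_{t-1}$. Logarithms are natural unless marked otherwise, and $\pi$ without a superscript is the usual constant.

We use three standard facts. First, if a binary outcome $Y$ has success probability $m(X)$ given $X$, then Pinsker's inequality and the $\chi^2$ bound on relative entropy give
\begin{equation}\label{eq:binary}
2\Var\big(m(X)\big)\le I(X;Y)\le 4\,\E\big(m(X)-1/2\big)^2 .
\end{equation}
Second, $I(X;Y)\le \E\, D_{\rm KL}(P_{Y|X}\|Q)$ for any $X$, $Y$ and any distribution $Q$. Third, the relative entropy between Bernoulli distributions with log-odds $x$ and $y$ is at most $(x-y)^2/8$.

\section{Information-Directed Sampling and Information Ratio}

The expected regret and the information gain of action $a$ in period $t$ are
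\[
\Delta_t(a)=\E_{t-1}\big[R^*-\mu(a,\theta^*)\big],\qquad g_t(a)=I_{t-1}(A^*;R_a).
\]
Both extend linearly to distributions $p$ over $\A$. The information ratio is
\[
\Gamma_t(p)=\Delta_t(p)^2/g_t(p),
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. Thompson sampling, $\TS$, draws $A_t$ from the posterior distribution $p_t$ of $A^*$. Information-directed sampling, $\IDS$, draws $A_t$ from a minimizer of $\Gamma_t$. The following guarantee is from \cite{RV,IDS}.

\begin{proposition}\label{prop:old}
If $\Gamma_t(p_t)\le\overline{\Gamma}$ under every posterior, then $\TS$ and $\IDS$ both have Bayesian regret at most $\sqrt{\overline{\Gamma}H(A^*)T}$. If $\mu$ is bilinear and rewards lie in an interval of length one, we may take $\overline{\Gamma}=d/2$.
\end{proposition}

The analysis of \cite{DV} replaces $A^*$ by a statistic $\psi$. It partitions $\Theta$ so that any two parameters in one cell have distortion $\mu(\alpha(\theta'),\theta')-\mu(\alpha(\theta),\theta')\le\epsilon$, and $\psi$ is the cell that contains $\theta^*$. Thompson sampling does not depend on $\psi$, so the analyst may choose it freely. IDS commits to the target $A^*$. We will see that this target can be too fine, and also too coarse.

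\section{A Decoy Analysis of Information-Directed Sampling}

Both lower bounds use an action that is never optimal but looks better than all others for a long time. It reverses the ``revealing action'' example of \cite{IDS}, in which a suboptimal action helps IDS. Say that $a_0$ \emph{dominates} in period $t$ if
\[
0<\Delta_t(a_0)\le\Delta_t(a)\quad\text{and}\quad g_t(a_0)>g_t(a)\qquad\text{for all }a\ne a_0 .
\]
Call $a_0$ a \emph{decoy with gap $\Delta_0$ and lifetime $T$} if:
\begin{enumerate}[label=(\roman*)]
\item $\mu(\alpha(\theta),\theta)-\mu(a_0,\theta)\ge\Delta_0>0$ for every $\theta\in\Theta$;
\item when $a_0$ is played in every period, with probability at least $1/2$ it dominates in all of the periods $1,\dots,T$.
\end{enumerate}

\begin{proposition}\label{prop:decoy}
If there is a decoy with gap $\Delta_0$ and lifetime $T$, then $\regret(T;\IDS)\ge\Delta_0T/2$.
\end{proposition}

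\noindent{\bf Proof.} When $a_0$ dominates, every other distribution over actions has at least as much regret and strictly less information gain, so IDS plays $a_0$. Couple IDS with the policy that always plays $a_0$, using the same $\theta^*$ and the same sequence of rewards for $a_0$. By induction, the two agree through period $T$ on the event in (ii). The regret is at least $\Delta_0T$ on this event and nonnegative off it. \qed

\medskip
\noindent{\bf Remark.} The proof uses only that a dominating action is played. Our lower bounds therefore also hold for policies that minimize $\Delta_t^{\lambda}/g_t$ or $\Delta_t-\lambda g_t$, with any choice of $\lambda>0$ in each period.

\section{Specializing to Structured Bandit Problems}

\subsection{Linear Bandits}

As in \cite{DV}, a linear bandit has $\mu(a,\theta)=\frac12a^\top\theta$ and arbitrary reward distributions on $[-1/2,1/2]$. By Theorem 2 of \cite{DV}, Thompson sampling has regret at most $d\sqrt{T\log(3+3\sqrt{2T}/d)}$ on every such problem.

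\begin{theorem}\label{thm:linear}
For all integers $d\ge2$ and $m,T\ge1$, there is a linear bandit with $H(A^*)=m\log2+\log(2d)$ and
\[
\regret(T;\IDS)\ge\tfrac1{14}\min\big\{T,\sqrt{dmT}\big\}.
\]
\end{theorem}

For $m\ge\log(2d)$ this matches the smaller of $T$ and the bound of Proposition \ref{prop:old}, up to a constant factor. Taking $m=T$ gives regret $T/14$ in the plane. So for IDS, entropy cannot be replaced by rate-distortion. The decoy here reveals details of $A^*$ that by themselves do nothing to improve the reward.

\subsection{Logistic Bandits}

A logistic bandit with slope $\beta$ has rewards in $\{0,1\}$, with
\[
\mu(a,\theta)=\phi(a^\top\theta),\qquad
\phi(x)=\frac{e^{\beta x}}{1+e^{\beta x}}=\frac12+h(\beta x),\qquad h(z)=\frac12\tanh\frac z2 .
\]
The \emph{log-odds} of $a$ under $\theta$ are $\beta a^\top\theta$. Note that $1/6\le h'\le1/4$ on $[-1,1]$.

For comparison we record a guarantee for Thompson sampling. It combines known arguments from \cite{RV,DMV,Neu}, and we include the short proof. Let $C_T=d\log(1+2\beta\sqrt T)+1$.

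\begin{proposition}\label{prop:TS}
In a logistic bandit, every policy satisfies $I(\theta^*;\hist_T)\le C_T$. If all log-odds lie in $[-b,b]$, then
\[
\regret(T;\TS)\le\cosh^2(b/2)\sqrt{dTC_T/2}.
\]
\end{proposition}

Since only $C_T$ nats can be learned, a long-lived decoy must be nearly uninformative. To dominate, it needs every other action to be less informative still. We arrange this through a scalar nuisance parameter $u$ that changes neither the optimal action nor the optimal reward.

Take many nearly orthogonal unit vectors $b_1,\dots,b_N$. Under parameter $(j,u)$, give action $i$ the log-odds
\begin{equation}\label{eq:logodds}
\delta s+u(s-s^3),\qquad s=b_i^\top b_j .
\end{equation}
This is a linear function of the features $(b_i,b_i^{\otimes3})$. The nuisance term vanishes when $i=j$. When $i\ne j$ it is small, but comparable to or larger than the term $\delta s$. The next result shows that, because $h$ is nonlinear, averaging over $u$ can cancel the dependence on $s$ to high order. Define
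\[
B=\beta/3,\qquad
\kappa=\begin{cases}6/\sqrt B&\text{if }B\ge1,\\ 6+\log(1/B)&\text{if }B<1.\end{cases}
\]

\begin{proposition}\label{prop:flat}
Let $n\ge1$ be an integer and let $0<\delta\le Be^{-\kappa n}/(4n^6)$. There is a finitely supported probability distribution $\nu$ on $[-B,B]$ such that
\[
F(s)=\int h\big(\delta s+u(s-s^3)\big)\,\nu(du)
\]
and its first $n$ derivatives vanish at $s=0$.
\end{proposition}

Observe that $F(1)=h(\delta)$ for every $\nu$. Given only $A^*$, the optimal action keeps its advantage while all the others look alike. The dimension of the features does not depend on $n$. The proof uses the duality between moment matching and polynomial inequalities, a device familiar from lower bounds in functional estimation \cite{LNS}. Adding one action gives the following.

\begin{proposition}\label{prop:instance}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, let $0<\beta\le d^{1/16}-1$, let $n\ge2$ be an integer, and suppose that
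\begin{equation}\label{eq:range}
6d^{-1/16}\le\delta\le\min\Big\{1,\ \frac{Be^{-\kappa n}}{4n^6}\Big\}.
\end{equation}
Then there is a logistic bandit with dimension $d$ and slope $\beta$ such that:
\begin{enumerate}[label=(\roman*)]
\item all log-odds lie in $[-\delta,\delta]$, and the optimal log-odds always equal $\delta$;
\item there is a decoy with gap $\delta/24$ and lifetime $T$, for every $T\le d^{n/8}/50$;
\item $\Gamma_1(p_1)\ge\delta^2d^{n/8}/576$.
\end{enumerate}
\end{proposition}

Propositions \ref{prop:decoy}, \ref{prop:TS} and \ref{prop:instance} together yield our main lower bound.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $\beta>0$ and all sufficiently large $d$, there is a logistic bandit with slope $\beta$ on which
\[
\regret(T;\IDS)\ge\frac{T}{48\,d^{1/20}}\qquad\text{for all }T\le d^{(\log d)/(250\kappa)} .
\]
\item For all sufficiently large $d$, there is a logistic bandit with slope $\beta=d^{1/20}$ on which
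\[
\regret(T;\IDS)\ge\frac T{48}\qquad\text{for all }T\le\exp\big(d^{1/120}\big).
\]
\end{enumerate}
In both cases all log-odds lie in $[-1,1]$, and for every $T$,
\[
\regret(T;\TS)\le d\sqrt{T\big(1+\log(1+2\beta\sqrt T)\big)} .
\]
\end{theorem}

We have not optimized the exponents, and the required dimension is very large. The lower bounds also hold for the variance-based version of IDS in \cite{IDS}, which replaces $g_t(a)$ by $\Var_{t-1}(\E_{t-1}[R_a|A^*])$. The version that measures information about $\theta^*$ escapes them, because the proof of Proposition \ref{prop:TS} applies to it. That version is still subject to Theorem \ref{thm:linear}, where $\theta^*$ and $A^*$ determine each other.

\medskip
\noindent{\bf Remark.} Choosing the partition of least entropy does not help here. In our example, parameters with different optimal actions have distortion at least $h(\delta)-h(\delta/8)>\delta/7$. So for any tolerance $\epsilon\le\delta/7$, that partition is $\psi=A^*$. The representative $\tilde\theta^*_1$ constructed in Proposition 2 of \cite{DV} lies in the cell $\psi$ and is independent of $\theta^*$ given $\psi$. Its compressed information ratio is therefore exactly $\Gamma_1(p_1)$. With the parameters of Theorem \ref{thm:lower}(a), this is $d^{\Omega(\log d)}$. Thus Conjecture 1 of \cite{DV} fails at every slope, even if $d/2$ is replaced by a polynomial in $d$ that depends on $\beta$. In particular, this ratio cannot be bounded by a slope-dependent multiple of the linear one, the route taken in Appendix E of \cite{GL}. Nothing here contradicts the regret bound that \cite{DV} derives for Thompson sampling itself.

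\subsection{Logistic Bandits with Moderate Slope}

When $\beta<\pi$, the Taylor series of $\phi$ converges geometrically on $[-1,1]$. This limits how much cancellation a prior can produce and gives a corrected form of the conjecture for the target $A^*$. Put $\rho=\beta/\pi$ and $\ell=\phi'(1)=\min_{[-1,1]}\phi'$, and define
\begin{equation}\label{eq:K}
k=\min\Big\{j\in\{1,2,\dots\}:\ \rho^j\le\frac{\ell(1-\rho)^3}{1152\,d}\Big\},\qquad K=(d+1)^{k+1}+1 .
\end{equation}

\begin{proposition}\label{prop:upper}
In a logistic bandit with $\beta<\pi$, under any posterior with $\Delta_t(p_t)>0$,
\[
\Gamma_t(p_t)\le1152\,K\log_2\frac{3}{\Delta_t(p_t)} .
\]
\end{proposition}

The degree $k$ does not grow as the regret shrinks, which is what permits a $\sqrt T$ rate. Let
\[
W(d,\beta)=\sup\frac{\regret(T;\IDS)}{\sqrt T\log T},
\]
where the supremum is over all $T\ge2$ and all logistic bandits with dimension $d$ and slope $\beta$.

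\begin{theorem}\label{thm:tight}
If $0<\beta<\pi$, every logistic bandit satisfies
\[
\regret(T;\IDS)\le2+\sqrt{1152\,K\,T\,C_T\log_2(3T)} .
\]
Moreover,
\[
\frac1{500\,\kappa}\le\liminf_{d\to\infty}\frac{\log W(d,\beta)}{(\log d)^2}\le\limsup_{d\to\infty}\frac{\log W(d,\beta)}{(\log d)^2}\le\frac1{\log(\pi/\beta)} .
\]
\end{theorem}

For $\beta\le3$ we have $\kappa=6+\log(3/\beta)$, so the two sides agree up to an absolute constant, including their dependence on $\beta$. By Proposition \ref{prop:TS} with $b=\beta$, the corresponding quantity for Thompson sampling is $O(d)$.

\section{Conclusion}

The many-action bounds of \cite{DV} do not transfer to the policy with the smallest information ratio. For the linear bandit, IDS can pay for the full entropy of the optimal action. For the logistic bandit, it can pay a factor $d^{\Omega(\log d)}$ at every fixed slope, and this order is exact for slopes below $\pi$. We do not know whether the upper bound persists for fixed $\beta\ge\pi$, where the Taylor series no longer converges on all of $[-1,1]$.

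\appendix

\section{Proof of Theorem \ref{thm:linear}}

Let $\delta=\min\{1/2,\sqrt{md/(12T)}\}$ and $\lambda=3\delta^2/d<1$. For each $\chi\in\{0,1\}^m$ choose an orthonormal basis $e_{\chi,1},\dots,e_{\chi,d}$ so that the $2d\cdot2^m$ vectors $\pm e_{\chi,i}$ are distinct. Generic bases do this because $d\ge2$. Let $\A$ consist of these vectors and $a_0=0$. Let $A^*$ be uniform over the nonzero actions, and let $\theta^*=\delta A^*$. Then $A^*$ is the unique optimal action, it has the stated entropy, and $a_0$ has gap $\delta/2$.

Nonzero actions have rewards in $\{-1/2,1/2\}$ with the required mean. The reward of $a_0$ is $0$ with probability $1-\lambda$. Otherwise it is $\pm(2l-\chi_l)/(4m)$, where $\chi$ indexes the basis of $A^*$, and the sign and $l\in\{1,\dots,m\}$ are independent and uniform. This reward has mean zero. When it is nonzero, it reveals the bit $\chi_l$ and nothing else about $A^*$.

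Suppose only $a_0$ has been played before period $t$. Given $\chi$ and the history, $A^*$ is still uniform on $\{\pm e_{\chi,i}\}_{i\le d}$. So every action has expected reward zero and $\Delta_t(a)=\delta/2$. For $a\ne a_0$, \eqref{eq:binary} gives
\[
g_t(a)\le\delta^2\,\E_{t-1}(a^\top A^*)^2=\delta^2/d .
\]
If at most $m/2$ bits have been revealed, then $g_t(a_0)\ge\frac12\lambda\log2>\delta^2/d$, and $a_0$ dominates.

The expected number of bits revealed in $T$ periods is at most $\lambda T\le m/4$. By Markov's inequality, $a_0$ is a decoy with lifetime $T$. Proposition \ref{prop:decoy} gives regret at least $\delta T/4\ge\frac1{14}\min\{T,\sqrt{dmT}\}$. \qed

\section{Proof of Proposition \ref{prop:TS}}

Let $\hat\theta$ be a nearest point to $\theta^*$ in a net of the unit ball with radius $1/(\beta\sqrt T)$ and at most $(1+2\beta\sqrt T)^d$ points. The log-odds under $\theta^*$ and $\hat\theta$ differ by at most $1/\sqrt T$. By the chain rule, the two laws of $\hist_T$ have relative entropy at most $1/8$. Hence
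\[
I(\theta^*;\hist_T)\le H(\hat\theta)+I(\theta^*;\hist_T\,|\,\hat\theta)\le C_T .
\]

Now fix a posterior $P$ with mean $\bar\theta$, and let $A$ be an independent copy of $A^*$. The matrix with entries $\sqrt{P(\theta)P(\theta')}\,\alpha(\theta)^\top(\theta'-\bar\theta)$ has rank at most $d$. Its trace is therefore at most $\sqrt d$ times its Frobenius norm, that is,
\[
\E\big[(A^*-A)^\top\theta^*\big]\le\sqrt{d\,\E\,\Var(A^\top\theta^*|A)} .
\]
On $[-b/\beta,b/\beta]$ we have $\beta/(4r)\le\phi'\le\beta/4$, where $r=\cosh^2(b/2)$. Since $(A^*-A)^\top\theta^*\ge0$, the regret is at most $\beta/4$ times the left side. Also $\Var(\phi(A^\top\theta^*)|A)\ge(\beta/(4r))^2\,\Var(A^\top\theta^*|A)$. With \eqref{eq:binary}, this gives
\[
\Delta_t(p_t)^2\le\frac{r^2d}2\,I_{t-1}\big(\theta^*;(A_t,R_{A_t})\big).
\]
Summing over $t$ with the Cauchy--Schwarz inequality and the chain rule completes the proof. \qed

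\section{Proof of Proposition \ref{prop:flat}}

In this section $l$ and $j$ range over odd positive integers. The partial fraction expansion $h(z)=\sum_j2z/(z^2+j^2\pi^2)$ gives, for $|z|<\pi$,
\begin{equation}\label{eq:taylor}
h(z)=\sum_lc_lz^l,\qquad c_l=2(-1)^{(l-1)/2}\pi^{-l-1}\zeta_l,\qquad\zeta_l=\sum_jj^{-l-1}\le\frac{\pi^2}8 .
\end{equation}
Let $\mathcal P$ be the space of odd real polynomials of degree at most $n$, and let $\|\cdot\|$ be the supremum norm on $[-B,B]$. The Markov brothers' inequality \cite{BE} states that, for a polynomial $P$ of degree at most $n$ and $1\le r\le n$,
\begin{equation}\label{eq:markov}
\|P^{(r)}\|\le\frac{n^2(n^2-1)\cdots(n^2-(r-1)^2)}{1\cdot3\cdots(2r-1)\,B^r}\,\|P\|\le\frac{(n^2/B)^r}{r!}\,\|P\| .
\end{equation}
Define linear operators on $\mathcal P$ by $Zu^l=\zeta_lu^l$ and $SP(u)=(P(u)-P'(0)u)/u^2$.

\begin{lem}\label{lem:ops}
For every integer $m\ge0$, we have $\|ZS^mZ^{-1}\|\le2n^4(n^2/B)^{2m}/((2m)!)^2$.
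\end{lem}

\noindent{\bf Proof.} Let $\omega$ be the M\"obius function, so that $|\omega|\le1$ and $1/\zeta_l=\sum_j\omega(j)j^{-l-1}$. Checking on monomials,
\[
ZP(u)=\sum_j\frac{P(u/j)}j,\qquad Z^{-1}P(u)=\sum_j\omega(j)\frac{P(u/j)}j .
\]
Since $P(0)=0$, we have $|P(u/j)|\le(B/j)\|P'\|\le n^2\|P\|/j$ for $|u|\le B$. So $Z$ and $Z^{-1}$ each have norm at most $\pi^2n^2/8$, and the product of their norms is at most $2n^4$.

Next, $u^{2m}S^mP(u)$ is $P(u)$ with its terms of degree below $2m$ removed. Taylor's theorem gives $\|S^mP\|\le\|P^{(2m)}\|/(2m)!$, and \eqref{eq:markov} finishes the proof. \qed

\medskip
Put $w=s-s^3$. By Lagrange inversion, $s=w\,q(w)$ near zero, where
\[
q(w)=\sum_{m\ge0}q_mw^{2m},\qquad 0\le q_m=\frac1{2m+1}\binom{3m}m\le8^m .
\]
By a \emph{functional} we mean a real linear functional $\Lambda$ on odd power series in $w$ that depends only on the coefficients of degree at most $n$. For an even power series $e(w)$, define
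\[
Q_e(u)=\Lambda\big(e(w)h(uw)\big)=\sum_lc_l\,\Lambda\big(e(w)w^l\big)\,u^l\ \in\mathcal P .
\]

\begin{lem}\label{lem:mult}
Let $L=2n^4e^{\kappa n}$. For every functional and every integer $r\ge0$, we have $\|Q_{q^r}\|\le L^r\|Q_1\|$.
\end{lem}

\noindent{\bf Proof.} By \eqref{eq:taylor}, $c_l/\zeta_l=(-\pi^2)^m\,c_{l+2m}/\zeta_{l+2m}$. Comparing coefficients gives
\[
Q_{w^{2m}}=(-\pi^2)^m\,ZS^mZ^{-1}Q_1 ,
\]
which vanishes when $2m\ge n$. Since $8\pi^2<81$, Lemma \ref{lem:ops} yields
\[
\|Q_q\|\le2n^4\,\|Q_1\|\sum_{0\le2m<n}\left(\frac{(3n/\sqrt B)^{2m}}{(2m)!}\right)^2 .
\]
The sum is at most $e^{6n/\sqrt B}$. When $B<1$ it is also at most $B^{-n}e^{6n}$. This proves the case $r=1$. Applying that case to the functional $f\mapsto\Lambda(q^{r-1}f)$ gives $\|Q_{q^r}\|\le L\|Q_{q^{r-1}}\|$. \qed

\medskip
Fix a functional $\Lambda$, and let $\tilde Q(u)=\Lambda\big(h((u+\delta q(w))w)\big)$. The binomial theorem gives
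\[
\tilde Q=\sum_{r=0}^n\frac{\delta^r}{r!}\,Q_{q^r}^{(r)} .
\]
The hypothesis on $\delta$ says that $\delta Ln^2/B\le1/2$. By \eqref{eq:markov} and Lemma \ref{lem:mult},
\[
\|\tilde Q-Q_1\|\le\big(e^{\delta Ln^2/B}-1\big)\|Q_1\|\le\|Q_1\| .
\]
Because $Q_1$ is odd, it equals $-\|Q_1\|$ somewhere in $[-B,B]$. At that point $\tilde Q\le0$.

Let $V(u)$ be the vector of coefficients of $w^l$, $l\le n$, in the odd series $h((u+\delta q(w))w)$. We have shown that no linear functional is strictly positive on the compact set $V([-B,B])$. By the separating hyperplane theorem, $0$ lies in the convex hull of this set. Thus $\int V\,d\nu=0$ for some finitely supported probability distribution $\nu$. Since $(u+\delta q(w))w=\delta s+u(s-s^3)$ near zero, we conclude that $F(s)=O(|w|^{n+1})=O(|s|^{n+1})$. \qed

\section{Proof of Proposition \ref{prop:instance} and Theorem \ref{thm:lower}}

\paragraph{The problem.} Set
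\[
\eta=d^{-n/8},\qquad N=2\lceil1/\eta\rceil,\qquad\gamma=5\sqrt\eta,\qquad d'=\lfloor(d/3)^{1/3}\rfloor .
\]
From \eqref{eq:range} we have $\delta\le B/4$ and $n^6\le B/(4\delta)\le d^{1/8}$. Hence $\log N\le\log4+\frac18d^{1/48}\log d$. Since $n\ge2$, we can choose the absolute constant $d_0$ so that
\[
d'\ge d^{1/3}/2,\qquad\eta\le1/12,\qquad\gamma\le\delta/4,\qquad N^2\exp(-d^{1/12}/4)<1 .
\]
Draw $b_1,\dots,b_N$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality, a given pair has $|b_i^\top b_j|>d^{-1/8}$ with probability at most $2\exp(-d^{1/12}/4)$. So we may fix unit vectors with $|b_i^\top b_j|\le d^{-1/8}$ for all $i\ne j$.

Let $\nu$ be given by Proposition \ref{prop:flat}. For $1\le i,j\le N$ and $u$ in the support of $\nu$, define
\begin{gather*}
a_0=(0,0,1),\qquad a_i=\tfrac1{\sqrt2}\big(b_i,\ b_i^{\otimes3},\ 0\big),\\
\theta_{j,u}=\tfrac1\beta\big(\sqrt2\,(\delta+u)\,b_j,\ -\sqrt2\,u\,b_j^{\otimes3},\ \delta/2+(-1)^j\gamma\big).
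\end{gather*}
These vectors have $d'+d'^3+1\le d$ coordinates, and we pad them with zeros. The actions have norm one. The parameters lie in the unit ball, because
\[
\beta^2\|\theta_{j,u}\|_2^2\le2(5B/4)^2+2B^2+(B/4)^2\le9B^2=\beta^2 .
\]
Under the prior, $j$ is uniform and $u\sim\nu$ is independent of $j$.

Under $\theta_{j,u}$, the log-odds of $a_i$ for $i\ge1$ are given by \eqref{eq:logodds}. They equal $\delta$ if $i=j$. Otherwise their absolute value is at most $2Bd^{-1/8}\le\frac23d^{-1/16}\le\delta/8$. The log-odds of $a_0$ lie in $[\delta/4,3\delta/4]$. This proves (i). It also shows that $A^*=a_j$ and that $a_0$ has gap at least $\delta/24$.

\paragraph{The other actions are uninformative.} For complex $s$ with $|s|\le1/(1+\beta)$, we have $|\delta s+u(s-s^3)|\le3B|s|\le1$. For complex $|z|\le1$, \eqref{eq:taylor} gives $|h(z)|\le\sum_l|c_l|=\frac12\tan\frac12<\frac13$. So $F$ is analytic and bounded by $1/3$ on the disc $|s|\le1/(1+\beta)$. The maximum principle, applied to $F(s)/s^{n+1}$, gives $|F(s)|\le\frac13((1+\beta)|s|)^{n+1}$ there. Since $1+\beta\le d^{1/16}$,
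\begin{equation}\label{eq:small}
F(b_i^\top b_j)^2\le\eta/9\qquad\text{for }i\ne j .
\end{equation}

Suppose only $a_0$ has been played before period $t$. The likelihood then depends only on $\chi=(-1)^j$. Under the posterior, $u$ still has law $\nu$ and is independent of $j$. Each value of $j$ has probability at most $2/N\le\eta$. For $i\ge1$ we thus have $\E_{t-1}[R_{a_i}|A^*=a_j]=\frac12+F(b_i^\top b_j)$. By \eqref{eq:binary} and \eqref{eq:small},
\begin{equation}\label{eq:real}
g_t(a_i)\le4\big(\eta\,h(\delta)^2+\eta/9\big)<\eta .
\end{equation}

\paragraph{The decoy dominates.} Under the same posterior, the expected reward of $a_i$ for $i\ge1$ is at most $\frac12+h(\delta/8)+\eta\delta/4$. That of $a_0$ is at least $\frac12+h(\delta/4)\ge\frac12+h(\delta/8)+\delta/48$. Since $\eta\le1/12$,
\[
\delta/24\le\Delta_t(a_0)\le\Delta_t(a_i).
\]
At $t=1$, this and \eqref{eq:real} prove (iii), as $p_1$ puts no mass on $a_0$.

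Let $X_t=\Prob(\chi=1|\hist_t)$. The two possible mean rewards of $a_0$ differ by at least $\gamma/3$. If $X_{t-1}\in[1/4,3/4]$, then
\begin{equation}\label{eq:decoyinfo}
g_t(a_0)\ge2\Var_{t-1}\big(\E_{t-1}[R_{a_0}|A^*]\big)\ge2\cdot\frac3{16}\cdot\frac{\gamma^2}9=\frac{25}{24}\eta ,
\end{equation}
so $a_0$ dominates. By \eqref{eq:binary}, \eqref{eq:real} and \eqref{eq:decoyinfo}, it also dominates when information gain is measured by this variance.

\paragraph{The lifetime.} Let $a_0$ be played throughout. Comparing with independent rewards of log-odds $\delta/2$ gives $I(\chi;\hist_T)\le T\gamma^2/8$. The process $X_t$ is a martingale that starts at $1/2$. Doob's inequality and Pinsker's inequality give
\[
\Prob\Big(\max_{t\le T}|X_t-1/2|>1/4\Big)\le16\,\E(X_T-1/2)^2\le8\,I(\chi;\hist_T)\le25\,T\eta .
\]
This is at most $1/2$ when $T\le1/(50\eta)$, which proves (ii). \qed

\paragraph{Proof of Theorem \ref{thm:lower}.} For (a), take $\delta=d^{-1/20}$ and $n=\lfloor(\log d)/(25\kappa)\rfloor$. Then $e^{-\kappa n}\ge d^{-1/25}$ and $n=O(\log d)$, so the hypotheses of Proposition \ref{prop:instance} hold for large $d$. Also $d^{n/8}/50\ge d^{(\log d)/(250\kappa)}$ for large $d$.

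For (b), take $\delta=1$ and $n=\lfloor\beta^{1/6}/2\rfloor$. Then $B/(4n^6)\ge16/3$ and $\kappa n\to0$ as $d\to\infty$, so the hypotheses again hold for large $d$. Since $\beta^{1/6}=d^{1/120}$, we have $d^{n/8}/50\ge\exp(d^{1/120})$ for large $d$.

In each case Proposition \ref{prop:decoy} gives regret at least $\delta T/48$. The bound for Thompson sampling follows from Proposition \ref{prop:TS} with $b=1$, because $\cosh^2(1/2)<\sqrt2$. \qed

\section{Proof of Proposition \ref{prop:upper}}

We extend the rank argument of \cite{RV} to a matrix that is only approximately of low rank. The approximation error has to be small relative to the regret, so we first group the actions by the scale of their gaps.

Fix the posterior and drop the time index. Let $a_1,a_2,\dots$ be the actions with $p_j=\Prob(A^*=a_j)>0$. Define
\[
f_j(a)=\E[\phi(a^\top\theta^*)\,|\,A^*=a_j],\qquad\bar f=\sum_jp_jf_j,\qquad G_{ij}=f_j(a_j)-f_j(a_i)\in[0,1].
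\]
Thompson sampling has expected regret $\Delta=\sum_{i,j}p_ip_jG_{ij}$. Let $g$ be its information gain. Put $G_{i\bullet}=\sum_jp_jG_{ij}$ and $G_{\bullet j}=\sum_ip_iG_{ij}$, and define
\[
M_{ij}=G_{i\bullet}+G_{\bullet j}-G_{ij}-\Delta,\qquad D_j=G_{j\bullet}+G_{\bullet j}.
\]
For fixed $j$, the entry $M_{ij}$ equals $f_j(a_i)-\bar f(a_i)$ plus a constant, and $\sum_ip_iM_{ij}=0$. Centering cannot increase a second moment, so \eqref{eq:binary} gives
\begin{equation}\label{eq:gM}
g\ge2\sum_{i,j}p_ip_jM_{ij}^2 .
\end{equation}
Note that $M_{jj}=D_j-\Delta$, that $D_j\le2$, and that $\sum_jp_jD_j=2\Delta$.

\begin{lem}\label{lem:class}
Let $D\ge3\Delta/2$, and suppose $J=\{j:D\le D_j<2D\}$ is nonempty. With $q_j=p_j/p(J)$,
\[
\sum_{i,j\in J}q_iq_jM_{ij}^2\ge\frac{D^2}{144K}.
\]
\end{lem}

\noindent{\bf Proof.} We may assume that the left side is at most $D^2$. Then
\begin{equation}\label{eq:gap}
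\sum_{i,j\in J}q_iq_jG_{ij}=\sum_{j\in J}q_jD_j-\Delta-\sum_{i,j\in J}q_iq_jM_{ij}\le3D .
\end{equation}
Let $\bar a$ and $\Sigma$ be the mean and covariance of $a_i$ under $q$. For $i\in J$, write $a_i-\bar a=\Sigma^{1/2}z_i$ with $z_i$ in the range of $\Sigma$. Then $\sum_{i\in J}q_i\|z_i\|_2^2\le d$.

If $\alpha(\theta)=a_j$, then $0\le(a_j-a_i)^\top\theta\le2$ for all $i$. Hence
\[
\theta^\top\Sigma\theta\le\sum_{i\in J}q_i\big((a_j-a_i)^\top\theta\big)^2\le\frac2\ell\sum_{i\in J}q_i\big(\phi(a_j^\top\theta)-\phi(a_i^\top\theta)\big).
\]
By \eqref{eq:gap}, the numbers $v_j=\E[\theta^{*\top}\Sigma\theta^*|A^*=a_j]$ have $q$-mean at most $6D/\ell$. By Markov's inequality, the set
\[
J'=\big\{j\in J:\ \|z_j\|_2^2\le4d,\ v_j\le24D/\ell\big\}
\]
has $q(J')\ge1/2$. Let $X$ be the matrix with entries $\sqrt{q_iq_j}\,M_{ij}$ for $i,j\in J'$. Since $M_{jj}\ge D/3$ on $J$, we have $\tr(X)\ge D/6$.

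Write $\phi(x)=\sum_{m\ge0}\phi_mx^m$. By \eqref{eq:taylor}, $|\phi_m|\le\rho^m$. For $m\ge2$,
\[
x^m-y^m-my^{m-1}(x-y)=(x-y)^2\sum_{l=0}^{m-2}(m-1-l)\,y^{m-2-l}x^l .
\]
Summing over $m$ gives, for $x,y\in[-1,1]$,
\[
\phi(x)=\phi(y)+\phi'(y)(x-y)+(x-y)^2\sum_{l\ge0}\xi_l(y)\,x^l,\qquad|\xi_l(y)|\le\frac{\rho^l}{(1-\rho)^2},
\]
where $\xi_l(y)=\sum_{m\ge l+2}(m-1-l)\phi_my^{m-2-l}$. Apply this inside $f_j(a_i)$, with $x=a_i^\top\theta^*$ and $y=\bar a^\top\theta^*$. Split $X=X'+X''$, where $X''$ collects the terms with $l\ge k$.

Each column of $X'$ has entries $\sqrt{q_i}\,(P(a_i)+c\bar f(a_i))$, for a constant $c$ and a polynomial $P$ of degree at most $k+1$. Thus $X'$ has rank at most $K$.

Since $x-y=z_i^\top\Sigma^{1/2}\theta^*$, the $l$th term of $X''_{ij}$ is the inner product of
\[
U_i=\sqrt{q_i}\;z_i^{\otimes2}\otimes a_i^{\otimes l}\quad\text{and}\quad V_j=\sqrt{q_j}\;\E\big[\xi_l(\bar a^\top\theta^*)\,(\Sigma^{1/2}\theta^*)^{\otimes2}\otimes(\theta^*)^{\otimes l}\,\big|\,A^*=a_j\big].
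\]
On $J'$ we have $\|U_i\|_2\le4d\sqrt{q_i}$ and $\|V_j\|_2\le24D\rho^l\sqrt{q_j}/(\ell(1-\rho)^2)$. The nuclear norm of the matrix $(U_i^\top V_j)$ is at most $(\sum_i\|U_i\|_2^2)^{1/2}(\sum_j\|V_j\|_2^2)^{1/2}$. Summing over $l\ge k$ and using \eqref{eq:K},
\[
\|X''\|_*\le\frac{96\,dD\rho^k}{\ell(1-\rho)^3}\le\frac D{12}.
\]
Let $\Pi$ be the orthogonal projection onto the column space of $X'$. Then
\[
\frac D6\le\tr(X)=\tr(\Pi X)+\tr\big((\mathrm{Id}-\Pi)X''\big)\le\sqrt K\,\|X\|_{\rm F}+\frac D{12}.
\]
So $\|X\|_{\rm F}^2\ge D^2/(144K)$, which proves the lemma. \qed

\medskip
Apply Lemma \ref{lem:class} with $D=2^m\cdot3\Delta/2$ for $m=0,1,\dots$, and call the resulting sets $J_D$. They are disjoint. Since $D_j\le2$, at most $\log_2(3/\Delta)$ of them are nonempty. Indices outside them contribute at most $3\Delta/2$ to $\sum_jp_jD_j=2\Delta$, so $\sum_Dp(J_D)D\ge\Delta/4$. By \eqref{eq:gM} and the Cauchy--Schwarz inequality,
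\[
g\ge\frac1{72K}\sum_D\big(p(J_D)D\big)^2\ge\frac{\Delta^2}{1152\,K\log_2(3/\Delta)},
\]
as claimed. \qed

\section{Proof of Theorem \ref{thm:tight}}

Let $x_t$ and $y_t$ be the expected regret and the information gain of IDS in period $t$. If the posterior determines $A^*$, then $x_t=0$. Otherwise every action has positive expected regret, and Proposition \ref{prop:upper} shows that the minimal ratio is finite. So $x_t,y_t>0$.

In this case $x_t\le2x^0$, where $x^0=\min_a\Delta_t(a)$. This property of IDS appears in \cite{KLVS}, and its proof is short. Moving a fraction $\lambda$ of the probability to an action with regret $x^0$ gives a ratio of at most
\[
\frac{\big((1-\lambda)x_t+\lambda x^0\big)^2}{(1-\lambda)y_t}.
\]
By minimality, the logarithmic derivative of this expression at $\lambda=0$, which is $2x^0/x_t-1$, must be nonnegative.

It follows that $x_t\le2/T$ whenever $\Delta_t(p_t)\le1/T$. If instead $\Delta_t(p_t)>1/T$, Proposition \ref{prop:upper} gives $x_t^2\le1152\,K\log_2(3T)\,y_t$. The chain rule and Proposition \ref{prop:TS} give $\sum_{t\le T}\E\,y_t=I(A^*;\hist_T)\le C_T$. By the Cauchy--Schwarz inequality,
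\[
\regret(T;\IDS)=\sum_{t=1}^T\E\,x_t\le2+\sqrt{1152\,K\,T\,C_T\log_2(3T)} .
\]

For fixed $\beta$, this gives $W(d,\beta)=O(\sqrt{dK})$. By \eqref{eq:K}, $\log K=(\log d)^2/\log(\pi/\beta)+O(\log d)$, which proves the upper limit. For the lower limit, apply Theorem \ref{thm:lower}(a) with $T=\lfloor d^{(\log d)/(250\kappa)}\rfloor$ to get $W(d,\beta)\ge\sqrt T/(48\,d^{1/20}\log T)$. \qed

\end{document}
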